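# Confirming the complexity on sub-samples: early stopping costs one extra variable on fully-supported scenario problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The incremental scheme of Garatti, Carè and Campi stops collecting scenarios when the complexity of the solution certifies a risk ε with confidence 1−β. On a fully-supported problem of unknown order $j$, it exceeds the sample size $M_j$ needed for known $j$ by at least a multiple of $\sqrt{j\ln j}$, for fixed ε and β. We close this gap by also inspecting sub-samples. For ε ≤ 0.1, β ≤ 0.01 and any number $d$ of variables, we give a scheme that is valid for all convex scenario problems and stops by $M_{j+1}+1$ on every fully-supported problem of order $j$. For $1\le j<d$, no valid scheme that only solves sub-sampled problems can guarantee less than $M_{j+1}$. Our scheme inspects exponentially many sub-samples. A variant inspects polynomially many and attains $M_{J+1}+1$ on every fixed problem, with probability tending to one as ε → 0, where $J$ is the largest complexity the problem can exhibit.**

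***Index Terms*—scenario optimization, sequential methods, sample complexity.**

## I. Introduction

Given independent scenarios $\delta_1,\delta_2,\dots$ with a common unknown law $\mathbb P$, consider

$$\min_{x\in\mathcal X}\ c(x)\quad\text{subject to: } x\in\mathcal X_{\delta_i},\quad i=1,\dots,n,\tag{1}$$

where the function $c$ and the sets $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ are convex. Its solution is denoted by $x_n^*$.

*Definition 1 (risk):* $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. ⋆

The aim is to secure a risk of at most $\epsilon$, with confidence $1-\beta$, from few scenarios. Put

$$p(n,i)=\binom ni\epsilon^i(1-\epsilon)^{n-i},\qquad B(n,j)=\sum_{i=0}^j p(n,i),$$

$$M_j(\gamma)=\min\{n:B(n,j-1)\le\gamma\},\quad j\ge1,$$

and write $M_j=M_j(\beta)$, $M_0=M_1$. The classical sample size is $M_d$, see [2]. If the problem were known to involve only $j$ variables, $M_j$ would suffice.

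Garatti, Carè and Campi [1] adapt to an unknown $j$. They fix sizes $N_0,\dots,N_d$ and stop at the first $N_j$ at which the complexity is at most $j$. Their Theorems 1 and 4 give valid sizes, and their Lemma 1 uses fully-supported problems to show that $N_j\ge M_j$ is necessary. A gap remains because $\beta$ is shared among all the stages. For fixed $\epsilon$ and $\beta$, it grows at least as $\sqrt{j\ln j}$ (Remark 1).

### A. The contribution of this paper

We give almost all of $\beta$ to *each* stage. In exchange, stage $j$ may halt the procedure only if sub-samples confirm the value $j$. Whatever $\mathbb P$ is, essentially one value can be confirmed, so essentially one stage contributes to the probability of error. No scenario is set aside. The results are as follows.

1. For $\epsilon\le0.1$ and $\beta\le0.01$, one scheme is valid for all problems and uses at most $M_{j+1}+1$ scenarios on fully-supported problems of order $j$, whatever $d$ is (Theorem 2, Corollary 1).
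2. For $1\le j<d$, this is optimal to within one scenario among schemes that access the data through the solutions of sub-sampled problems (Theorem 1).
3. A cheaper confirmation extends the bound to every fixed problem as $\epsilon\to0$, with $j$ replaced by the Helly dimension. It also removes the logarithmic penalty when the complexity fluctuates but can be forecast from a fraction of the sample (Theorem 3, Corollaries 2 and 3).

Validity never requires full support or non-degeneracy. The savings do depend on the problem, and we do not claim a strict saving on every instance. At a reduced error level, the new tests can be added to the scheme of [1], and the combination never stops later than [1].

The closest work besides [1] is by Calafiore [4], who found the sharp form of the wait-and-judge bound [3] at a single sample size. We use his result as Lemma 1. With $\beta$ split equally among the stages, it gives $N_j=M_{j+1}(\beta/(d+1))$, which retains the logarithm. The logarithm-free margin of [5] also concerns a single sample size. In [6], the scheme of [1] is carried over to a non-convex class. The schemes of [7], [8] stop by validation, while [9] learns a sample size over repeated designs.

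The principle that a stable data-driven choice needs little correction is known from statistics and learning [10]–[12]. Agreement on sub-samples and distance to instability are used to certify stability in [13]. What is new here is their use for early stopping, the resulting sample sizes, and the matching lower limit.

### B. Structure of the paper

Section II presents the scheme. Section III treats fully-supported problems, and Section IV treats confirmation on blocks. Examples and conclusions follow in Sections V and VI. The proofs are in the Appendix.

## II. The sequential scheme

### A. Some useful results

The following assumption, taken from [1], is in force throughout. Measurability is taken for granted.

*Assumption 1 (existence and uniqueness):* For every finite list $T$ of scenarios, including the empty one, (1) has a solution. A unique solution $x^*(T)$ is selected by minimizing fixed convex tie-break functions in succession. ⋆

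*Definition 2 (complexity, [14]):* $s(T)$ is the least size of a sub-sample $T'\subseteq T$ with $x^*(T')=x^*(T)$. We write $s_n=s(\delta_1,\dots,\delta_n)$. ⋆

One always has $s(T)\le d$, see [15]. A problem is *non-degenerate* if, almost surely, the solution is reproduced by its support constraints, that is, by those whose individual removal changes it. In that case $s_n$ is the number of support constraints, as in [1].

*Definition 3:* The *Helly dimension* $J$ (cf. [16]) is the largest $j$ such that $\mathbb P\{s_n=j\}>0$ for some $n$. A problem is *fully-supported of order $j$* if $s_n=\min\{n,j\}$ almost surely for every $n$. ⋆

The fully-supported problems of [2] in $j$ variables, embedded in $\mathbb R^d$ as in [1, Lemma 1], are of order $j$. Only the case $n<j$ needs comment. If $s_n<n$ had positive probability, so would $V(x^*_{n-1})<1$, and hence so would $s_j\le n-1$.

*Lemma 1 ([4, Theorem 1]):* For $0\le j<n$,
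$$\mathbb P\{s_n\le j,\ V(x_n^*)>\epsilon\}\le B(n,j).\qquad\star$$

We also use two inequalities for independent random variables.

- *Finner [17].* If each variable enters the definition of at most $r$ of the events $A_1,\dots,A_m$, then $\mathbb P(\bigcap_iA_i)\le\prod_i\mathbb P(A_i)^{1/r}$.
- *McDiarmid [18].* If changing any one of $n$ variables changes $f$ by at most 1, then, for $a\ge0$, both $\mathbb P\{f-\mathbb Ef\ge a\}$ and $\mathbb P\{\mathbb Ef-f\ge a\}$ are at most $e^{-2a^2/n}$.

### B. Incremental optimization with confirmation

**Algorithm 1.** The input consists of backup sizes $N_0,\dots,N_d$, test sizes $n_j$, and confirmation events $E_j$, where $E_j$ is determined by $\delta_1,\dots,\delta_{n_j}$.

0. Set $n:=0$.
1. Increase $n$ by one and collect $\delta_n$.
2. Halt and RETURN $x^*:=x_n^*$ if, for some $j$, either
   - $n=N_j$ and $s_n\le j$, or
   - $n=n_j$, $s_n\le j$ and $E_j$ occurs.
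3. GOTO step 1. ⋆

Let $\tau\le N_d$ be the number of scenarios used. With all $E_j$ empty, this is the algorithm of [1], and adding confirmations can only decrease $\tau$. By Lemma 1,

$$\mathbb P\{V(x^*)>\epsilon\}\le\beta_1+\sum_j\min\{B(n_j,j),\mathbb P(E_j)\},\qquad \beta_1:=\sum_{j=0}^dB(N_j,j).\tag{2}$$

One choice of backup is

$$N_j=M_{j+1}\!\left(\frac{\epsilon\beta}{4(d+1)^2}\right),\qquad\text{for which}\quad\beta_1\le\frac{\epsilon\beta}{4(d+1)}.\tag{3}$$

The sizes of [1] can also serve, because they leave part of $\beta$ unspent.

*Lemma 2:* Suppose that $g:=(1-\epsilon)\ln\frac1{2\beta}-1>1$. The sizes of [1, Theorem 1] give $\beta_1\le\beta/g$. Those of [1, Theorem 4] give $\beta_1\le\beta(d+1)/(d+g)$. ⋆

The proof is in Appendix A.

## III. The optimal sample size for fully-supported problems

We begin with the lower limit. A possibly randomized scheme is *solver-based* if it accesses the collected scenarios only through the solutions $x^*(T)$ of their sub-samples, and returns one of these solutions. Such a scheme can compute costs, support constraints and complexities. It can also validate, since $\delta$ is violated by $x^*(T)$ exactly when adding $\delta$ changes the solution. The scheme is *complexity-based* if its decisions use only the numbers $s(T)$, besides $d$, $\epsilon$ and $\beta$.

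*Theorem 1:* Let $\epsilon,\beta\in(0,1)$ and $1\le j<d$. Consider a solver-based scheme such that $\mathbb P\{V(x^*)>\epsilon\}\le\beta$ for all non-degenerate problems in $\mathbb R^d$.

(a) If $\tau\le N$ almost surely on every fully-supported problem of order $j$, then $N\ge M_{j+1}$.

(b) If the scheme is complexity-based, then $\mathbb P\{\tau\le N\}\le\beta/B(N,j)$ for every $N$ and every fully-supported problem of order $j$. ⋆

The proof is in Appendix B. Thus the limit $M_j$ of [1] must be raised to $M_{j+1}$.

To approach the new limit, fix $\alpha$ and take, for $j=0,\dots,d$,

$$n_j=M_{j+1}(\alpha)+1,\qquad E_j=\big\{s(T)=\min\{|T|,j\}\text{ for all }T\subseteq(\delta_1,\dots,\delta_{n_j})\big\}.\tag{4}$$

*Theorem 2:* Let $0<\epsilon\le0.1$ and $0<\alpha\le0.01$. For every $d$, every problem and every backup, Algorithm 1 with (4) satisfies

$$\mathbb P\{V(x^*)>\epsilon\}\le\beta_1+\left(1-\frac{\epsilon}{4(d+1)}\right)\alpha.$$

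On a fully-supported problem of order $j$, $\tau\le M_{j+1}(\alpha)+1$ almost surely. ⋆

The proof is in Appendix C. Combining Theorem 2 with (3) and Lemma 2 gives our main result.

*Corollary 1:* Let $0<\epsilon\le0.1$ and $0<\beta\le0.01$. Each of the following choices in (4) ensures $\mathbb P\{V(x^*)>\epsilon\}\le\beta$ for all problems.

(a) Take $\alpha=\beta$ and the backup (3). On every fully-supported problem of order $j$, almost surely,
$$\tau\le M_{j+1}+1.$$

(b) Take either set of sizes of [1] as backup, and $\alpha=\beta-\beta_1$. The scheme never stops later than that of [1], and it stops by $M_{j+1}(\alpha)+1$ on fully-supported problems of order $j$. For the sizes of [1, Theorem 1], $\alpha\ge(1-1/g)\beta$. ⋆

*Remark 1 (size of the gain):* Fix $\epsilon$ and $\beta$ as in Corollary 1. The number $M_j$ is the $(1-\beta)$-quantile of a sum of $j$ independent geometric variables. By the Berry–Esseen theorem,
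$$\epsilon M_j=j+z_\beta\sqrt{(1-\epsilon)j}+O(1),$$
where $z_\beta$ is the corresponding normal quantile. Hence the excess $M_{j+1}+1-M_j$ in (a) is bounded uniformly in $j$ and $d$.

By contrast, both sets of sizes of [1] satisfy $\epsilon N_j>j-1$ and $p(N_j,j)\le\beta/j$ (Lemma 3 and Appendix A). So does $N_j=M_{j+1}(\beta/(d+1))$. For $\epsilon N=j+y$ with $y=O(\sqrt{j\ln j})$, Stirling's formula gives $p(N,j)\asymp j^{-1/2}e^{-y^2/(2(1-\epsilon)j)}$. In all three cases, therefore,
$$N_j-M_j\ge(1-o(1))\,\epsilon^{-1}\sqrt{(1-\epsilon)j\ln j}.\qquad\star$$

## IV. Confirmation on blocks

The events (4) involve exponentially many sub-samples and are tailored to full support. We now relax both features.

### A. A general guarantee

Choose integers $m>r\ge1$ and put $\theta=r/m$. For all $j\ge0$, let
$$n_j=M_{j+1}(\alpha),\qquad b_j=r\lfloor n_j/m\rfloor.$$
At stage $j$, form $m$ disjoint groups of $\lfloor n_j/m\rfloor$ consecutive scenarios and arrange the groups on a circle. A *block* consists of $r$ consecutive groups. There are $m$ blocks, each of length $b_j$.

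A *forecast* is a function $Z$ of a sequence of scenarios, with values in $\{0,1,\dots\}$, such that $\{Z=j\}$ is determined by the first $b_j$ scenarios. Choose sets $C_j\subseteq\{0,\dots,j\}$ such that no integer belongs to more than $K$ of them, and let

$$E_j=\{Z\in C_j\text{ on each of the $m$ blocks of stage }j\}.\tag{5}$$

*Theorem 3:* For all $\epsilon,\alpha\in(0,1)$, every problem and every forecast, Algorithm 1 with (5) satisfies

$$\mathbb P\{V(x^*)>\epsilon\}\le\beta_1+K\min\left\{\alpha^{1-\theta},\ \alpha+\Big(\frac K{K+1}\Big)^{1/\theta-1}\right\}.\qquad\star$$

The proof is in Appendix D. The second term does not depend on the number of stages.

### B. Arbitrary problems at small risk

Take $r=K=1$, $C_j=\{j\}$, and

$$Z=\min\{j:\text{every run of consecutive scenarios among the first $b_j$ has complexity}\le j\}.\tag{6}$$

Checking $E_j$ requires at most $mb_j^2$ evaluations of the complexity.

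*Corollary 2:* Let $\beta<1/2$. Use (6), the backup (3), and
$$\alpha=\Big(1-\frac\epsilon{d+1}\Big)\beta,\qquad m=2+\Big\lceil\log_2\frac{d+1}{\epsilon\beta}\Big\rceil.$$
Then $\mathbb P\{V(x^*)>\epsilon\}\le\beta$ for all problems. Moreover:

(a) If $\epsilon\le1/(2m)$, then $\tau\le M_{j+1}+1$ almost surely on every fully-supported problem of order $j$.

(b) For fixed $\beta$ and every fixed problem with Helly dimension $J$, as $\epsilon\to0$,
$$\mathbb P\{\tau\le M_{J+1}+1\}\to1,\qquad \mathbb E\tau\le M_{J+1}+1+o(1).\qquad\star$$

The rate of convergence in (b) depends on the problem.

### C. Complexities that fluctuate or settle late

Fix an integer $\sigma\ge1$. For $j=(\sigma i)^2$, $i\ge1$, let $C_j=\{z:\sigma(i-2)<\sqrt z\le\sigma i\}$, and let all other $C_j$ be empty. Then $K=2$.

*Corollary 3:* Use these sets, any forecast, any $\theta=r/m<1$, and any backup with $\beta_1\le\beta/2$. Put
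$$\Lambda=\frac{\ln(4/\beta)}{1-\theta},\qquad\alpha=e^{-\Lambda}.$$
Then $\mathbb P\{V(x^*)>\epsilon\}\le\beta$ for all problems.

Suppose further that, for some $\mu\ge1$ and $\eta\ge0$, which the user need not know,
$$\mathbb P\{\sqrt\mu-\sigma\le\sqrt Z\le\sqrt\mu\}\ge1-\eta,\qquad \mathbb P\{s_n\le\mu\}\ge1-\eta\ \text{ for all }n\ge\mu/\epsilon.$$
Then, with probability at least $1-(m+1)\eta$,
$$\tau\le\left\lceil\frac{\bar\mu+\sqrt{2\bar\mu\Lambda}+2\Lambda}{\epsilon}\right\rceil,\qquad\bar\mu=(\sqrt\mu+\sigma)^2.\qquad\star$$

The bound is $(\mu+O(\sqrt\mu))/\epsilon$, with a constant that depends only on $\sigma$, $\theta$ and $\beta$. Both corollaries are proved in Appendix E.

## V. Two examples

*Fully-supported problems.* Take $d=80$, $\epsilon=0.05$ and $\beta=10^{-6}$, as in [1, Fig. 1(b)]. The formulas give the following sample sizes.

| | $j=1$ | $j=10$ | $j=40$ |
|---|---|---|---|
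| Known order, $M_j$ | 270 | 643 | 1532 |
| Lower limit of Theorem 1, $M_{j+1}$ | 326 | 677 | 1559 |
| **Corollary 1(a)** | **327** | **678** | **1560** |
| **Blocks added to the scheme of [1]** | **328** | **679** | **1563** |
| Lemma 1 with $\beta$ split equally | 417 | 792 | 1721 |
| [1, Theorem 1] | 469 | 874 | 1852 |

The fourth row uses (6) with $m=30$, $\alpha=0.91\beta$, and the last row's schedule as backup. It is valid by Theorem 3 and Lemma 2, since $\beta/11.4+0.91\beta+2^{-29}<\beta$. For the sizes of [1, Theorem 4], that paper reports an excess over $M_j$ of about two thirds of the excess in the last row.

*A complexity that settles late.* Minimize $\sum_ix_i$ over $x\ge0$ in $\mathbb R^d$. A scenario selects, uniformly, one of $J\ge2$ unknown coordinates, and bounds it from below by a uniform variable on $(0,1)$. Then $s_n$ is the number of distinct coordinates selected.

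Take $Z=\min\{i:s_{b_i}\le i\}$ and suppose that $\theta/(2\epsilon)\ge4\ln J+r$. Lemma 3(i) in Appendix F gives $b_i\ge4(i+1)\ln J$. Hence
$$\mathbb P\{Z\ne J\}\le\sum_{i=1}^{J-1}\binom Ji\Big(\frac iJ\Big)^{b_i}\le\sum_{i=1}^{J-1}J^{-\min\{i,J-i\}}\le\frac2{J-1},$$
and Corollary 3 applies with $\mu=J$. When $\epsilon$ is of order $1/\ln J$, seeing all $J$ coordinates takes a fixed fraction of the final sample. Discarding such a pilot sample would be a first-order loss, which confirmation avoids.

## VI. Conclusions

The confidence parameter need not be divided among all the complexities that a problem might have. For fully-supported problems with $\epsilon\le0.1$ and $\beta\le0.01$, an unknown order costs solver-based schemes as much as one additional variable, to within one scenario. We do not know whether this can be achieved with polynomially many sub-samples throughout that range, or whether the factor $1/(1-\theta)$ in Corollary 3 is necessary.

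## Appendix

### A. Proof of Lemma 2

By Lemma 3(ii), $\epsilon(M_j+1)>j+g$ for all $j\ge0$. We also use the negative binomial identity $\sum_{n\ge i}p(n,i)=1/\epsilon$.

The sizes of [1, Theorem 1] satisfy $N_j\ge M_j$. Multiplying their defining inequality [1, (6)] by $\epsilon^j$ gives
$$p(N_j,j)\le\frac{\beta}{(d+1)(M_j+1)}\sum_{n=j}^{M_j}p(n,j)\le\frac{\beta}{(d+1)\epsilon(M_j+1)}.$$
For $1\le i\le j$,
$$\frac{p(N_j,i-1)}{p(N_j,i)}\le\frac{j(1-\epsilon)}{\epsilon(M_j-j+1)}<1.$$
Summing a geometric series,
$$B(N_j,j)\le p(N_j,j)\,\frac{\epsilon(M_j-j+1)}{\epsilon(M_j+1)-j}\le\frac\beta{(d+1)g}.$$
The first claim follows by summing over $j$.

For the sizes of [1, Theorem 4], evaluate the last inequality of [1, Appendix E] at $t=1-\epsilon$ and multiply it by $\epsilon^k$. For $k=0,\dots,d$, this gives
$$\sum_{j=k}^dp(N_j,k)\le\frac\beta{M_d+1}\sum_{n=k}^{M_d}p(n,k)\le\frac\beta{d+g}.$$
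Summing over $k$ proves the second claim. ■

### B. Proof of Theorem 1

We construct a fully-supported problem and a modification of it. With probability almost $B(N,j)$, the two have the same solutions on all sub-samples, while all these solutions have excessive risk in the modified problem.

*Step 1: a fully-supported problem.* We use a weighted minimax regression; see [19] for the full support of minimax regression. The variables are $(z,t,w)\in\mathbb R^{j-1}\times[0,\infty)^2$, and the domain fixes the other $d-j-1$ variables at zero. The cost is $t$. Ties are broken by $\|z\|^2$ and then by $w$.

A scenario is $(a,y,u)$, where $(a,y)$ is standard Gaussian in $\mathbb R^{j-1}\times\mathbb R$ and $u$ is independent and uniform on $[0,1]$. For $\lambda=1,2,\dots$, problem $P_\lambda$ has the constraint
$$|a^\top z-y|\le e^{\lambda u}t.$$
Write $t(T)$ for the optimal cost. The statements below hold almost surely.

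If $|T|<j$, the data can be interpolated, so $t(T)=0$ and the risk is 1. Removing scenario $i$ gives a solution that is independent of $y_i$ and therefore violates scenario $i$. Thus all scenarios are of support.

If $|S|=j$, there is a nonzero vector $\xi$, unique up to scaling, with $\sum_{i\in S}\xi_ia_i=0$. All its entries are nonzero. The residuals $\rho_i=y_i-a_i^\top z$ range over the hyperplane $\sum\xi_i\rho_i=\sum\xi_iy_i$. Hence
$$t(S)=\frac{|\sum_{i\in S}\xi_iy_i|}{\sum_{i\in S}|\xi_i|e^{\lambda u_i}}>0,\tag{7}$$
and the optimal residuals, and thus $z$, are unique. Different sets $S,S'$ give different values. Indeed, for $i\in S\setminus S'$, conditionally on everything but $y_i$, the value $t(S')$ is fixed and $t(S)$ has no atoms.

If $|T|\ge j$, Helly's theorem in $\mathbb R^{j-1}$ gives $t(T)=\max\{t(S):S\subseteq T,\ |S|=j\}$. A sub-sample therefore reproduces the solution exactly when it contains the maximizing $S$. So $P_\lambda$ is non-degenerate and fully-supported of order $j$. By (7),
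$$\lambda^{-1}\ln t(T)\to-u^*(T)\qquad(\lambda\to\infty),\tag{8}$$
where $u^*(T)$ is the $j$-th smallest value of $u$ in $T$.

*Step 2: the modified problem.* Fix $\kappa>0$ with $\epsilon'=\epsilon+2\kappa<1$. In problem $Q_\lambda$, a scenario with $u\le\epsilon'$ also imposes
$$t-w\le e^{-\lambda(u-\kappa)}.\tag{9}$$
Since $w$ is unbounded above and is minimized last, the optimal $(z,t)$ is the same as in $P_\lambda$. The optimal $w$ is either zero or determined by the unique scenario with the largest $u\le\epsilon'$, which is then of support. Hence $Q_\lambda$ satisfies Assumption 1 and is non-degenerate.

*Step 3: comparison.* Let $A$ be the event that at most $j$ of $u_1,\dots,u_N$ lie in $[0,\epsilon']$. Fix a sample in $A$ and a sub-sample $T$. If $|T|<j$, both problems have the same solution, with $t=w=0$ and risk 1.

Let $|T|\ge j$. Every $i\in T$ with $u_i\le\epsilon'$ satisfies $u_i\le u^*(T)$. By (8), its constraint (9) holds with $w=0$ for large $\lambda$. So the two problems again have the same solution.

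Now consider a fresh scenario $(a,y,u)$ in $Q_\lambda$.

- If $u<u^*(T)$, adding it lowers $u^*$. By (8), it raises the cost for large $\lambda$, so it is violated.
- If $u^*(T)+\kappa<u\le\epsilon'$, then (8) shows that (9) is violated for large $\lambda$.

These values of $u$ have total measure at least $\epsilon'-\kappa>\epsilon$. By Fatou's lemma, the risk exceeds $\epsilon$ for large $\lambda$.

Let $A_\lambda$ be the event that every sub-sample of the first $N$ scenarios has the same solution in both problems, with risk above $\epsilon$ in $Q_\lambda$. There are finitely many sub-samples, so almost every sample in $A$ belongs to $A_\lambda$ for all large $\lambda$. Hence $\liminf_\lambda\mathbb P(A_\lambda)\ge\mathbb P(A)$. Moreover, $\mathbb P(A)\to B(N,j)$ as $\kappa\to0$.

*Step 4: conclusion.* In (a), on $A_\lambda$ the scheme acts on $Q_\lambda$ as it does on $P_\lambda$. It therefore stops by $N$ and errs. Thus $\mathbb P(A_\lambda)\le\beta$, which gives $B(N,j)\le\beta$, that is, $N\ge M_{j+1}$.

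In (b), the scheme observes the deterministic numbers $\min\{|T|,j\}$ on any fully-supported problem of order $j$. Stopping by $N$ then depends only on its own randomization; let $\pi$ be the probability of doing so. On $A_\lambda$, it observes the same numbers in $Q_\lambda$ up to time $N$. Hence $\pi\,\mathbb P(A_\lambda)\le\beta$, and the claim follows. ■

### C. Proof of Theorem 2

On a fully-supported problem of order $j$, the event $E_j$ has probability one and implies $s_{n_j}=j$. This proves the last assertion.

For the first assertion, we select the highest stage that is confirmed with appreciable probability and show that all other stages are negligible. Put $q_j=\mathbb P(E_j)$ and $L=\ln(1/\alpha)>4.6$. By Lemma 3(ii),
$$\epsilon n_j\ge j+0.9L-0.63\ge j+1.\tag{10}$$

Let $k$ be the largest $j\in\{1,\dots,d\}$ with $q_j>\epsilon\alpha/(4j(j+1))$, and let $k=0$ if there is none. A telescoping sum and Lemma 3(iii) give
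$$\sum_{j>k}q_j\le\frac{\epsilon\alpha}{4(k+1)},\qquad B(n_k,k)\le\alpha-\frac{\epsilon\alpha}{k+1}.\tag{11}$$
By (2) and (11), it suffices to prove that
$$\sum_{j<k}q_j\le\frac{\epsilon\alpha}{2(k+1)}.\tag{12}$$

Assume $k\ge1$, and put
$$\ell=\ln\frac{4k(k+1)}{\epsilon\alpha},\qquad\rho=\frac{\ell}{n_k},$$
so that $q_k>e^{-\rho n_k}$. We need two estimates of $\rho$. Since $\ln(4k(k+1))\le3k$ and $\epsilon\ln(1/\epsilon)\le0.24$,
$$\epsilon\ell\le0.3k+0.24+0.1L\le0.3(k+0.9L-0.63).$$
Also, $(\ln y)^2\le16e^{-2}\sqrt y$ for $y\ge1$, so $\ell^2\le4.34(k+1)/\sqrt{\epsilon\alpha}$. With (10) and $\epsilon\le0.1$, these give
$$\rho\le0.3,\qquad\rho^2\le\frac{1.4\,\epsilon}{(k+1)\sqrt\alpha}.\tag{13}$$

Fix $j<k$. Call a list *rich* if each of its sub-samples of size $j+1$ has complexity $j+1$. Lists of size at most $j$ are rich, and so are sub-samples of rich lists. Let $v(n)$ be the probability that $n$ independent scenarios form a rich list.

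On $E_k$, the first $n_k$ scenarios form a rich list. For $1\le n\le n_k$, apply Finner's inequality to their $n_k$ cyclic windows of length $n$. Each scenario lies in $n$ windows, so $q_k\le v(n)^{n_k/n}$. Therefore
$$v(n)\ge e^{-\rho n}.\tag{14}$$

*First bound on $q_j$.* On $E_j$, no sub-sample of size $j+1$ is rich. By (10), the first $n_j$ scenarios contain four disjoint sub-samples of this size. Independence and (14) give
$$q_j\le(1-v(j+1))^4\le\rho^4(j+1)^4.\tag{15}$$

*Second bound on $q_j$.* Let $f\in[j,n_j]$ be the largest size of a rich sub-sample of the first $n_j$ scenarios. Changing one scenario changes $f$ by at most 1. On $E_j$ we have $f=j$, while $\mathbb P\{f=n_j\}=v(n_j)$. McDiarmid's inequality, applied to both tails, gives
$$q_j\,v(n_j)\le\exp\left(-\frac{2(\mathbb Ef-j)^2+2(n_j-\mathbb Ef)^2}{n_j}\right)\le e^{-(n_j-j)^2/n_j}\le e^{-0.81n_j},$$
where the last step uses $j\le0.1n_j$. Since $n_j\le n_k$, (13) and (14) yield
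$$q_j\le e^{-n_j/2}.\tag{16}$$

Take the geometric mean of (15) and (16). By (10), $n_j\ge10j+9L-6.3$, so
$$\sum_{j<k}q_j\le\rho^2\alpha^{9/4}e^{1.575}\sum_{j\ge0}(j+1)^2e^{-2.5j}\le7\rho^2\alpha^{9/4}\le10\,\alpha^{3/4}\frac{\epsilon\alpha}{k+1}.$$
For $\alpha\le0.01$ we have $10\alpha^{3/4}<1/2$, which proves (12). ■

### D. Proof of Theorem 3

Let $\pi_j=\mathbb P\{Z\in C_j\}$, so that $\sum_j\pi_j\le K$. Each group lies in $r$ of the $m$ blocks, so Finner's inequality gives $\mathbb P(E_j)\le\pi_j^{1/\theta}$. By (2), it remains to bound $\sum_j\min\{\alpha,\pi_j^{1/\theta}\}$.

The minimum of two numbers is at most any weighted geometric mean of them. Thus each term is at most $\alpha^{1-\theta}\pi_j$, which gives the first bound.

For the second, at most $K$ indices have $\pi_j>K/(K+1)$, and they contribute at most $K\alpha$. Every other term is at most $(K/(K+1))^{1/\theta-1}\pi_j$. ■

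### E. Proofs of Corollaries 2 and 3

*Corollary 2.* Since $2^{1-m}\le\epsilon\beta/(2(d+1))$, Theorem 3 and (3) bound the probability of error by $\beta_1+\alpha+2^{1-m}\le\beta$. By Lemma 3(iii), $n_j\le M_{j+1}+1$ for $j\le d$.

In (a), Lemma 3(i) gives $b_i\ge i+1$ for all $i$. For $i<j$, the first $b_i$ scenarios thus contain a run of complexity $i+1$, while no run has complexity above $j$. Hence $Z=j$ and $\tau\le n_j$ almost surely.

In (b), choose $\nu\ge1$ with $q=\mathbb P\{s_\nu=J\}>0$. Almost surely, all complexities are at most $J$. So $Z=J$ as soon as one of $\lfloor b_0/\nu\rfloor$ disjoint runs of length $\nu$ among the first $b_0$ scenarios has complexity $J$. Therefore
$$\mathbb P\{\tau>n_J\}\le m(1-q)^{\lfloor b_0/\nu\rfloor}.$$
Here $m=O(\ln(1/\epsilon))$ and $b_0\ge\lfloor1/(2\epsilon m)\rfloor$, so the right-hand side vanishes faster than any power of $\epsilon$. By Lemma 3(iv), $\tau\le N_d=O(\epsilon^{-1}\ln(1/\epsilon))$. Both claims follow.

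*Corollary 3.* Validity follows from Theorem 3, since $2\alpha^{1-\theta}=\beta/2$. Let $i=\lceil\sqrt\mu/\sigma\rceil$ and $j=(\sigma i)^2$. Then $\mu\le j\le\bar\mu$ and $\sigma(i-2)<\sqrt\mu-\sigma$. Thus $\mathbb P\{Z\in C_j\}\ge1-\eta$, and $\mathbb P(E_j)\ge1-m\eta$.

By Lemma 3(i), $n_j\ge\mu/\epsilon$, so $\mathbb P\{s_{n_j}\le j\}\ge1-\eta$. Hence $\tau\le n_j$ with the stated probability, and Lemma 3(iv) bounds $n_j$. ■

### F. Auxiliary lemma

*Lemma 3:* Let $0<\gamma<1/2$, $j\ge0$ and $M=M_{j+1}(\gamma)$. Then:

(i) $\epsilon M>j$ and $\epsilon M\ge(j+1)/2$;

(ii) $\epsilon(M+1)>j+(1-\epsilon)\ln\frac1{2\gamma}$;

(iii) $B(M+1,j)\le\big(1-\frac\epsilon{j+1}\big)\gamma$;

(iv) $M\le\big\lceil\big(j+\sqrt{2j\ln(1/\gamma)}+2\ln(1/\gamma)\big)/\epsilon\big\rceil$. ⋆

*Proof:* Let $n'=\lfloor j/\epsilon\rfloor$. A binomial median is at most the ceiling of the mean [20], so $B(n',j)\ge1/2$. Hence $M>n'$ and $\epsilon M>j$. This proves (i) for $j\ge1$. For $j=0$, use $1-\epsilon M\le(1-\epsilon)^M<1/2$.

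Next, $\gamma\ge B(M,j)\ge\frac12(1-\epsilon)^{M-n'}$. Since $-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$ and $\epsilon(n'+1)>j$, (ii) follows.

By (i), $p(M,i)$ increases with $i$ for $i\le j$, so $p(M,j)\ge B(M,j)/(j+1)$. Then (iii) follows from $B(M+1,j)=B(M,j)-\epsilon p(M,j)$.

Finally, (iv) follows from the Chernoff bound $B(n,j)\le\exp(-(\epsilon n-j)^2/(2\epsilon n))$, valid for $\epsilon n>j$. ■
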